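# Estimating the Strength of Every Feature at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor can be sought as the *strongest feature* of a training set. This requires estimating the strengths of exponentially many candidate features from one collection of retrained models. We determine how many models are needed, up to polylogarithmic factors.

The answer depends on whether influence is *reciprocal*, meaning that one example helps another as much as the second helps the first. For an arbitrary learner on $n$ examples, estimating all features of size $p$ to normalized accuracy $\varepsilon$ takes $\Theta(p\,\varepsilon^{-2}\log(n/p))$ models. For a reciprocal learner, such as a Bayesian learner scored by log-likelihood, the factor $p$ disappears: $\tilde O(\varepsilon^{-2}\log n)$ models suffice for all features of all sizes. We also prove matching bounds at every intermediate level of asymmetry. The results need no linearity, sparsity or low-rank assumption.

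## 1 Introduction

In a *backdoor attack* [GDG17], a few training examples are altered so that the trained model responds to a trigger. Khaddaj et al. [KLM+23] proposed treating the trigger as a feature, and measuring its *strength* by how quickly examples with that feature teach the model about one another. Their defense estimates a matrix of datamodel weights [IPE+22], reads the strengths of all features from it, and searches for the strongest. Each of their experiments trains 100,000 models.

Existing guarantees for such estimates treat one row of the matrix at a time. With $m$ models trained on random halves of the data, they bound the error in a feature's strength by $O(\sqrt{\log n/m})$ [LZL+22, WJ23]. A feature of size $p$ that is named in advance can be measured with the much smaller error $O(1/\sqrt{pm})$. *Must a defender lose this factor of $\sqrt p$ for not knowing the feature?*

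We show that the loss comes from asymmetry of influence. In the definition of strength, the same examples both exert influence and receive it. The defender sees what every example receives, because each model can be evaluated on the whole dataset. Under reciprocity, this also constrains the influence that the examples exert.

Our contributions are the following.

- We define an asymmetry parameter $\kappa$, which is zero for Bayesian learners (Section 3).
- We give an estimator that is accurate on all features simultaneously and takes polynomial time per feature (Section 4).
- We prove a matching lower bound for every $\kappa$. It holds even for adaptive defenders who only need to find one nearly strongest feature (Section 5).

The table summarizes the bounds. Here $\tilde\Theta(N)$ means between $\Omega(N)$ and $O(N\log^4N)$.

| Features | Learner | Number of models |
|---|---|---|
| One, known in advance | arbitrary | $\Theta(\varepsilon^{-2})$ |
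| All of size $p$ | reciprocal | $\tilde\Theta(\varepsilon^{-2}\log\frac np)$ |
| All of size $p$ | asymmetry at most $\kappa$ | $\tilde\Theta(\min\{p,(1+\kappa/\varepsilon)^2\}\,\varepsilon^{-2}\log\frac np)$ |
| All of size $p$ | arbitrary | $\Theta(p\,\varepsilon^{-2}\log\frac np)$ |

## 2 Setup and Motivation

Fix a training set $S=\{z_1,\dots,z_n\}$, which we identify with $[n]$. Training a model on $S'\subseteq S$ reveals the outputs $f(z_i;S')\in[-1,1]$ for all $i$. Each run uses fresh training randomness, and the learner is otherwise a black box.

Let $\mathcal D_S$ include each example independently with probability $\alpha\in(0,1/2]$. (The definitions in [KLM+23] allow any subset distribution. Their analysis and experiments use subsets of fixed size.)

**Feature strength.** We identify a feature with its support $P\subseteq[n]$, of size $p\ge2$. Following [KLM+23], its $k$-output and $k$-strength are
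$$g_P(k)=\frac1p\sum_{i\in P}\mathbb E\big[f(z_i;S')\ \big|\ |S'\cap P|=k,\ i\notin S'\big],\qquad s_P(k)=g_P(k+1)-g_P(k).$$
We estimate the strength averaged over the counts that sampling produces:
$$\bar s(P)=\mathbb E_{k\sim\mathrm{Bin}(p-2,\alpha)}\,s_P(k).$$

**Datamodels.** Set $W_{ii}=0$. For $i\ne j$, set
$$W_{ij}=\mathbb E\big[f(z_i;S_0\cup\{j\})-f(z_i;S_0)\big],$$
where $S_0$ samples $[n]\setminus\{i,j\}$ at rate $\alpha$. These are the population least-squares datamodel weights for held-out examples.

A model trained on $S'\sim\mathcal D_S$ gives two random vectors,
$$F_i=f(z_i;S')\,\mathbf 1[i\notin S'],\qquad X_i=\frac{\mathbf 1[i\in S']-\alpha}{\sqrt{\alpha(1-\alpha)}}.$$
Note that $\mathbb E[XX^\top]=I$. Define
$$M=\mathbb E[FX^\top],\qquad \Delta_p=\Big\{\mu\in[0,1/p]^n:\sum_i\mu_i=1\Big\},\qquad q(\mu)=\sqrt p\,\mu^\top M\mu.$$
We call the elements of $\Delta_p$ *soft features*. A feature $P$ corresponds to $\mu_P=\mathbf 1_P/p$. Every soft feature satisfies
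$$|\langle\mu,F\rangle|\le1,\qquad \|\sqrt p\,\langle\mu,X\rangle\|_{L^2}=\sqrt p\,\|\mu\|_2\le1.\tag{1}$$

**Lemma 1.** *Let $c_\alpha=\sqrt\alpha\,(1-\alpha)^{3/2}$. Then $M_{ij}=c_\alpha W_{ij}$ for $i\ne j$, and $M_{ii}=-\sqrt{\alpha/(1-\alpha)}\,\mathbb EF_i$. Moreover,*
$$\bar s(P)=\frac1{p(p-1)}\sum_{i,j\in P}W_{ij},\tag{2}$$
$$\sqrt{\alpha p}\,\bar s(P)=\frac{p}{(p-1)(1-\alpha)^{3/2}}\left(q(\mu_P)+\sqrt{\frac{\alpha}{(1-\alpha)p}}\ \mathbb E\langle\mu_P,F\rangle\right).\tag{3}$$

The proof is in Appendix A. The identities hold whether or not the datamodels predict well.

By (1) and (3), every strength is $O(1/\sqrt{\alpha p})$, and the examples in Appendix D attain this order. We therefore call an estimate of $\bar s(P)$ **$\varepsilon$-accurate** if its error is at most $\varepsilon/\sqrt{\alpha p}$.

### 2.1 Why Are Many Features Harder Than One?

For a fixed $P$, the variable $\sqrt p\,\langle\mu_P,F\rangle\langle\mu_P,X\rangle$ has mean $q(\mu_P)$ and variance at most one. Hence $O(\varepsilon^{-2})$ models suffice for one feature.

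A search over $P$ can exploit noise that examples share. Suppose that $\alpha=1/2$ and that all outputs of a model equal one fair coin. Every strength is then zero. Yet the inclusion of each example has an accidental correlation of order $m^{-1/2}$ with the coin, and this error repeats down a whole column of the estimated matrix. Selecting the $p$ luckiest columns produces a spurious strength of that order, which does not average out as $p$ grows.

The outputs contain a warning: the selected examples are predicted just like all the others. Our assumption lets an estimator use this information.

## 3 A Reciprocity Assumption

We compare soft features through the outputs that models give them.

**Definition 1 (Output distance).** For $\mu,\nu\in\Delta_p$, let $d(\mu,\nu)=\|\langle\mu-\nu,F\rangle\|_{L^2}$.

**Assumption 1 (Asymmetry at most $\kappa$).** For all $\mu,\nu\in\Delta_p$,
$$\sqrt p\,\big|\mu^\top M\nu-\nu^\top M\mu\big|\le\kappa\,d(\mu,\nu).$$

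Thus two features with similar outputs must influence each other about equally. We call the learner *reciprocal* if $W=W^\top$, in which case $\kappa=0$ works for every $p$. The value $\kappa=\infty$ means that no assumption is made.

**When does the assumption hold?** Classical influence functions are symmetric [KL17], and Ko et al. [KKS+24] found the two directions of influence to be strongly correlated in experiments. The next lemma, proved in Appendix A, gives sufficient conditions for actual retraining.

**Lemma 2.**

1. *A Bayesian learner is reciprocal if its output is a fixed multiple of the log posterior predictive probability of the label. The prior and likelihood are arbitrary, and the data need not follow them.*
2. *If $M^\top M\preceq\lambda^2\,\mathbb E[FF^\top]$, then Assumption 1 holds with $\kappa=1+\lambda$. In particular, $\kappa=2$ works whenever $M$ is a normal matrix.*

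Part 1 covers exact Bayesian neural networks and Gaussian process classifiers on poisoned data. If the likelihood is at least $e^{-b}$, dividing the output by $b$ places it in $[-1,1]$.

## 4 A Primitive for Estimating All Strengths

### 4.1 Strength as a telescoping sum

Our starting point is the identity
$$\mathbb E\big[\sqrt p\,\langle\mu-\nu,F\rangle\langle\mu+\nu,X\rangle\big]=q(\mu)-q(\nu)+\sqrt p\,(\mu^\top M\nu-\nu^\top M\mu).\tag{4}$$
By Cauchy–Schwarz, (1) and Assumption 1, it implies
$$|q(\mu)-q(\nu)|\le(2+\kappa)\,d(\mu,\nu).\tag{5}$$
So features with similar outputs have similar strengths, even when their supports are disjoint.

A small random sample from $P$ approximately determines the average output on $P$. We can therefore replace $P$ by a soft feature built from that sample alone, which leaves a search little room to overfit. We do this at increasing sample sizes and measure the successive differences using (4). Larger samples admit more possibilities, but the differences have smaller variance. The two effects cancel.

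**The estimator.** Train two independent batches of $m$ models. Let $F^1,\dots,F^m$ be the output vectors of the first batch, and put
$$\hat d(\mu,\nu)=\max_{t\le m}|\langle\mu-\nu,F^t\rangle|.$$
For a tuple $T\in[n]^r$, let $e_T$ be its empirical distribution. Let $v(T)$ minimize $\hat d(v,e_T)$ over $v\in\Delta_p$, with a fixed rule for ties. This is a linear program.

Given $\varepsilon$, $\kappa$ and a failure parameter $\beta$, set
$$\Lambda=\log\frac{en}{p\beta},\qquad K=1+\frac\kappa\varepsilon,\qquad L=\lceil\log_2(1/\varepsilon)\rceil,\qquad \tau_\ell=\frac{2^{-\ell}}K,\qquad r_\ell=\lceil8\tau_\ell^{-2}\log m\rceil.$$
Write $\mathrm{clip}_a$ for projection onto $[-a,a]$. On input $P$, proceed as follows.

1. For $\ell=0,\dots,L$, draw a tuple $T_\ell$ of $r_\ell$ independent uniform elements of $P$. Set $v_\ell=v(T_\ell)$.
2. Define $Z_0=\sqrt p\,\langle v_0,F\rangle\langle v_0,X\rangle$ and, for $\ell\ge1$,
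$$Z_\ell=\sqrt p\ \mathrm{clip}_{60\tau_\ell}\big(\langle v_\ell-v_{\ell-1},F\rangle\big)\,\langle v_\ell+v_{\ell-1},X\rangle.$$
3. Estimate each $\mathbb EZ_\ell$ on the second batch, by a median of $\lceil32r_\ell\Lambda\rceil$ group means. Add these estimates.
4. Repeat steps 1–3 independently $\lceil8p\Lambda\rceil$ times, reusing the same models, and take the median.
5. Substitute this median for $q(\mu_P)$ in (3), and a sample mean for $\mathbb E\langle\mu_P,F\rangle$.

**Theorem 1.** *Let $2\le p\le n$ and $\varepsilon,\beta\in(0,1/2]$. Suppose Assumption 1 holds, and let $N=(1+\kappa/\varepsilon)^2\Lambda/\varepsilon^2$. From $O(N\log^4N)$ models trained on independent draws from $\mathcal D_S$, one obtains estimates that, with probability at least $1-4\beta$, are $\varepsilon$-accurate for every feature of size $p$. Each estimate takes time polynomial in the size of the recorded data.*

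*For an arbitrary learner, the same conclusion holds with $O(p\Lambda/\varepsilon^2)$ models.*

The proof is in Appendix B. Taking $\beta=1/(40n)$ and using the same models for every size gives the following.

**Corollary 1.** *For a reciprocal learner, $\tilde O(\varepsilon^{-2}\log n)$ models give $\varepsilon$-accurate estimates for all features of all sizes $p\ge2$ simultaneously, with probability at least $0.9$.*

### 4.2 Finding the backdoor

Suppose the backdoor $P^*$ is stronger, by more than $\delta$, than every set of size $p$ that misses more than a fraction $\theta$ of it. The case $\theta=0$ is the strongest-feature assumption of [KLM+23], stated for $\bar s$. With $\varepsilon\le\delta\sqrt{\alpha p}/2$, any maximizer of our estimates misses at most a fraction $\theta$ of $P^*$.

For example, take $\alpha=1/2$ and $\delta=\Theta(1/p)$. This is the scale of a constant effect spread over $p$ examples. The bound for arbitrary learners is then $O(p^2\log(n/p))$ models, and reciprocity lowers it to $\tilde O(p\log(n/p))$.

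A property of the attack can also remove the factor $p$. Let $\bar s_i=\frac1p\sum_{j\in P^*}W_{ij}$ be the average influence of the backdoor on example $i$.

**Proposition 1.** *Let $\eta\in(0,1]$, and suppose $\bar s_i-\bar s_j\ge\eta/\sqrt{\alpha p}$ for all $i\in P^*$ and $j\notin P^*$. For any learner, $O(\eta^{-2}\varepsilon^{-2}\log n)$ models give, with probability at least $0.9$, a list of $n^{O(1/\eta^2)}$ sets that contains $P^*$, together with $\varepsilon$-accurate estimates of their strengths.*

The proof is in Appendix C. Table 2 of [KLM+23] measures an approximate form of this separation. The proposition requires it without exceptions.

## 5 A Matching Lower Bound

Uniformly $\varepsilon$-accurate estimates identify a feature whose strength is within $2\varepsilon/\sqrt{\alpha p}$ of the maximum. Even this weaker task requires essentially the number of models in Theorem 1.

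**Theorem 2.** *Let $\alpha p\ge1$, $p\le n/100$, $0<\varepsilon\le1/200$ and $\kappa\in[0,\infty]$. Consider a randomized algorithm that trains $m$ models on adaptively chosen subsets. Suppose that, for every learner of asymmetry at most $\kappa$, it returns with probability at least $3/4$ a set $R$ of size $p$ such that*
$$\bar s(R)\ge\max_{|P|=p}\bar s(P)-\frac{2\varepsilon}{\sqrt{\alpha p}}.$$
*Then, for an absolute constant $c>0$,*
$$m\ge c\,\min\{p,(1+\kappa/\varepsilon)^2\}\,\frac{\log(n/p)}{\varepsilon^2}.$$

The proof is in Appendix D. In the hard instances, several hidden blocks of examples influence a known block, which does not influence them in return. Asymmetry $\kappa$ leaves room for about $\kappa^2/\varepsilon^2$ hidden blocks, and each model reveals only $O(\varepsilon^2)$ bits about them.

## 6 Related Work

Feature strength, and its connection to submatrices of datamodel weights, are due to [KLM+23]. Feldman and Zhang [FZ20] reused subsampled models to estimate many influences. Wang and Jia [WJ23] prove entrywise error $O(\sqrt{\log n/m})$ for Banzhaf values, which correspond to $\alpha=1/2$. Lin et al. [LZL+22] prove $\ell_2$ error $O(\sqrt{p\log n/m})$ for a $p$-sparse vector of influences. Both give error $O(\sqrt{\log n/m})$ for the average in (2), and our bound for arbitrary learners is a routine variant of these. Theorem 2 shows that this rate is essentially optimal in general. Theorem 1 improves it by a factor of $\sqrt p$, up to logarithms, under reciprocity.

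Closest in spirit is the mirrored influence hypothesis of Ko et al. [KKS+24]. They exchange the roles of training and test points to speed up attribution for a given test set. Our problem differs because the set of interest is chosen after the models have been trained. The difficulty of learning an operator without its transpose is also studied in numerical linear algebra [BHOT24].

Several of our tools are known. Approximation by small samples is Maurey's method [Pis81]. Lemmas 3 and 4 adapt margin bounds for voting classifiers [SFBL98, LSM01]. Chaining robust mean estimates appears in the work of Bartl and Mendelson [BM25], and Proposition 1 is related to the enumeration of self-determined communities [BBB+13]. The new step in Theorem 1 is to chain the variables in (4). They are small when outputs agree, whereas increments of the usual statistic $\langle\mu,F\rangle\langle\mu,X\rangle$ need not be.

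## 7 Conclusion

Under reciprocity, measuring every feature takes only logarithmic factors more models than measuring one. Without it, the overhead can be linear in the size of the dataset.

These results concern the number of retrained models, and they do not make the search over features efficient. The estimator also needs an upper bound on $\kappa$. We have not measured $\kappa$ for deep networks trained by SGD, and how small it is there remains an empirical question.

# Appendix

Throughout, $C$ denotes an absolute constant that may change from line to line.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $i\ne j$, conditioning on the inclusion of $i$ and $j$ gives
$$M_{ij}=(1-\alpha)\sqrt{\alpha(1-\alpha)}\,W_{ij}.$$
Whenever $F_i\ne0$ we have $X_i=-\sqrt{\alpha/(1-\alpha)}$, which gives $M_{ii}$.

Choose distinct $i,j\in P$ uniformly, and then a uniform $k$-subset $H$ of $P\setminus\{i,j\}$. Given $i$, the sets $H$ and $H\cup\{j\}$ are uniform subsets of $P\setminus\{i\}$ of sizes $k$ and $k+1$. Hence
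$$s_P(k)=\mathbb E\big[f(z_i;H\cup\{j\}\cup H')-f(z_i;H\cup H')\big],$$
where $H'$ samples $[n]\setminus P$ at rate $\alpha$. If $k\sim\mathrm{Bin}(p-2,\alpha)$, then $H\cup H'$ has the law of $S_0$. This proves (2).

Finally, $p^{3/2}q(\mu_P)=c_\alpha\,p(p-1)\,\bar s(P)+\sum_{i\in P}M_{ii}$. Rearranging gives (3). ∎

**Proof of Lemma 2.** For part 1, let
$$U(S')=\log\mathbb E_{\vartheta\sim\text{prior}}\prod_{(x,y)\in S'}\Pr\nolimits_\vartheta(y\mid x).$$
For $i\notin S'$, the log posterior predictive probability is $U(S'\cup\{i\})-U(S')$. So $W_{ij}$ is a fixed multiple of
$$\mathbb E\big[U(S_0\cup\{i,j\})-U(S_0\cup\{i\})-U(S_0\cup\{j\})+U(S_0)\big],$$
which is symmetric in $i$ and $j$.

For part 2, every $a\in\mathbb R^n$ satisfies
$$\|M^\top a\|_2=\sup_{\|u\|_2=1}\mathbb E\big[\langle a,F\rangle\langle u,X\rangle\big]\le\|\langle a,F\rangle\|_{L^2}.$$
Take $a=\mu-\nu$. The hypothesis gives $\|Ma\|_2\le\lambda\,d(\mu,\nu)$. Now use $\mu^\top M\nu-\nu^\top M\mu=a^\top M\nu-\nu^\top Ma$ and $\sqrt p\,\|\nu\|_2\le1$. If $M$ is normal, then $\|Ma\|_2=\|M^\top a\|_2$, so $\lambda=1$ works. ∎

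## B Proof of Theorem 1

We prove that the estimates are $C\varepsilon$-accurate. Running the estimator with $\varepsilon/C$ then gives the theorem.

We use the standard median-of-means bound. Given $m$ independent copies of $Z$ and an integer $1\le b\le m$, form $b$ disjoint groups of size $\lfloor m/b\rfloor$. By Chebyshev's and Hoeffding's inequalities, the median $\hat Z$ of the group means satisfies
$$\Pr\Big(|\hat Z-\mathbb EZ|>3\|Z\|_{L^2}\sqrt{b/m}\Big)\le e^{-b/8}.\tag{6}$$

### B.1 The linear term and arbitrary learners

Let $\xi$ be the sample mean of $F$ over $m$ models, minus $\mathbb EF$. For $\lambda>0$, convexity and Hoeffding's lemma give
$$\mathbb E\sup_{\mu\in\Delta_p}e^{\lambda|\langle\mu,\xi\rangle|}\le\frac1p\sum_i\mathbb Ee^{\lambda|\xi_i|}\le\frac{2n}p\,e^{\lambda^2/(2m)}.$$
Take $\lambda=\sqrt{2m\Lambda}$ and apply Markov's inequality. With probability at least $1-\beta$, we get $|\langle\mu,\xi\rangle|\le\sqrt{2\Lambda/m}$ for all $\mu\in\Delta_p$. The prefactor in (3) is at most $6$, so it remains to estimate every $q(\mu_P)$ within $C\varepsilon$.

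For an arbitrary learner, apply (6) to $\sqrt p\,\langle\mu_P,F\rangle\langle\mu_P,X\rangle$ with $b=\lceil8p\Lambda\rceil$. There are $\binom np\le\beta e^{p\Lambda}$ sets, so a union bound proves the last sentence of the theorem.

For the rest of the proof, choose $m\ge3$ with
$$m\ge C_0K^2\varepsilon^{-2}\Lambda\log^4m,\tag{7}$$
where $C_0$ is a large absolute constant. This is possible with $m=O(N\log^4N)$. Put $\rho=\sqrt{\Lambda/m}\,\log m$.

### B.2 Agreement on the first batch generalizes

**Lemma 3.** *Let $\mathcal B\subseteq[n]^r$ be a random set with $\Pr(T\in\mathcal B)\le e^{-2r\Lambda}$ for each fixed $T$. With probability at least $1-\beta e^{-r}$, every product of $r$ distributions from $\Delta_p$ gives $\mathcal B$ mass at most $e^{-r}$.*

*Proof.* By Markov's inequality, $|\mathcal B|\le n^re^{-r\Lambda}$ except with probability $e^{-r\Lambda}\le\beta e^{-r}$. Each such product gives every tuple mass at most $p^{-r}$, and $(n/p)^re^{-r\Lambda}\le e^{-r}$. ∎

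For $\sigma\in(0,1]$, let $r(\sigma)=\lceil8\sigma^{-2}\log m\rceil$. If $T\sim\mu^{\otimes r(\sigma)}$ and $y\in[-1,1]^n$ is fixed, Hoeffding's inequality gives
$$\Pr\big(|\langle e_T-\mu,y\rangle|>\sigma\big)\le2m^{-4}.\tag{8}$$

**Lemma 4.** *With probability at least $1-\beta$ over the first batch, the following holds for all $\mu,\nu\in\Delta_p$ and $\tau\ge1/m$. If $\hat d(\mu,\nu)\le\tau$, then*
$$\big\|\big(|\langle\mu-\nu,F\rangle|-10\tau\big)_+\big\|_{L^2}\le C\rho,$$
*and consequently $d(\mu,\nu)\le10\tau+C\rho$.*

*Proof.* For each $\sigma\in\{1,\frac12,\frac14,\dots\}$, put $r=r(\sigma)$ and $\pi=4r\Lambda/m$. Call a pair $(T,T')\in[n]^{2r}$ *bad* if
$$\hat d(e_T,e_{T'})\le3\sigma\qquad\text{and}\qquad\Pr\nolimits_F\big(|\langle e_T-e_{T'},F\rangle|>3\sigma\big)\ge\pi.$$
A fixed pair is bad with probability at most $e^{-\pi m}=e^{-4r\Lambda}$. Apply Lemma 3, with tuple length $2r$, for every $\sigma$. These lengths are distinct positive integers, so the total failure probability is below $\beta$. Fix a first batch on which none of these applications fails.

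Let $V=\langle\mu-\nu,F\rangle$. We claim that
$$\hat d(\mu,\nu)\le\sigma\quad\Longrightarrow\quad\Pr(|V|>5\sigma)<2\pi.\tag{9}$$
Suppose not, and draw $T\sim\mu^{\otimes r}$ and $T'\sim\nu^{\otimes r}$ independently. By (8), $\hat d(e_T,e_{T'})\le3\sigma$ except with probability $4m^{-3}$. By (8) and Markov's inequality, except with probability $8m^{-4}$, the inequality $|\langle e_T-e_{T'},F\rangle|>3\sigma$ holds on at least half the mass of the event $\{|V|>5\sigma\}$. So the pair is bad with probability above $1/2$. This contradicts the bound $e^{-2r}$ from Lemma 3 and proves (9).

Now assume $\hat d(\mu,\nu)\le\tau$. Since $|V|\le2$, we may assume $10\tau<2$. For $x\in[10\tau,2]$, apply (9) with the dyadic $\sigma\in(x/10,x/5]$. This gives $\Pr(|V|>x)\le C\Lambda\log m/(x^2m)$. Therefore
$$\mathbb E(|V|-10\tau)_+^2\le\int_{10\tau}^22x\Pr(|V|>x)\,dx\le\frac{C\Lambda\log^2m}m.\qquad∎$$

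### B.3 Summing the errors

Fix a first batch satisfying Lemma 4. By (7), every $\tau_\ell\ge1/m$, and the numbers of groups in step 3 are at most $m$.

**Estimation error.** The function $Z_\ell$ is determined by the tuple $(T_\ell,T_{\ell-1})$, or by $T_0$ when $\ell=0$. It has no other dependence on $P$. This tuple has length at most $2r_\ell$.

By (1), $\|Z_0\|_{L^2}\le1$ and $\|Z_\ell\|_{L^2}\le120\tau_\ell$ for $\ell\ge1$. So for each fixed tuple, (6) shows that, except with probability $e^{-4r_\ell\Lambda}$, the estimate of $\mathbb EZ_\ell$ has error at most
$$CK\rho\quad(\ell=0),\qquad C\rho\quad(\ell\ge1).\tag{10}$$

At each level, apply Lemma 3 to the set of tuples that violate (10). The tuple lengths are distinct and at least $8$. Hence, with probability at least $1-\beta$ over the second batch, the following holds for *every* $P$: the tuples drawn in step 1 satisfy (10) at all levels with probability at least $7/8$. Fix such a second batch.

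**Approximation error.** Fix $P$. By (8), with probability at least $1-2(L+1)m^{-3}\ge7/8$, we have $\hat d(\mu_P,e_{T_\ell})\le\tau_\ell$ for all $\ell$. Since $\mu_P$ is feasible in the program defining $v_\ell$, this gives
$$\hat d(\mu_P,v_\ell)\le2\tau_\ell,\qquad\hat d(v_\ell,v_{\ell-1})\le6\tau_\ell.$$
Lemma 4 and (5) then give
$$|q(\mu_P)-q(v_L)|\le(2+\kappa)(20\tau_L+C\rho).$$

By Lemma 4, (1) and Cauchy–Schwarz, removing the clipping changes $\mathbb EZ_\ell$ by at most $C\rho$. Lemma 4 also gives $d(v_\ell,v_{\ell-1})\le60\tau_\ell+C\rho$. Thus (4) and Assumption 1 yield, for $\ell\ge1$,
$$\big|\mathbb EZ_\ell-\big(q(v_\ell)-q(v_{\ell-1})\big)\big|\le C\rho+\kappa(60\tau_\ell+C\rho).$$
Finally, $\mathbb EZ_0=q(v_0)$.

**Total error.** Combining these bounds, with probability at least $3/4$ the sum in step 3 differs from $q(\mu_P)$ by at most
$$C\big[(1+\kappa)\tau_L+\kappa\tau_0+(1+\kappa)(L+1)\rho+K\rho\big].$$
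We have $1+\kappa\le K$, $\tau_L\le\varepsilon/K$ and $\kappa\tau_0\le\varepsilon$. By (7), $L+1\le C\log m$ and $K\rho\log m\le\varepsilon$. So the error is at most $C\varepsilon$.

By Hoeffding's inequality, the median in step 4 violates this bound with probability at most $e^{-p\Lambda}\le\beta/\binom np$. Take a union bound over $P$. The linear term, the first batch, the second batch and the medians each contribute failure probability at most $\beta$.

Each estimate solves $O(p\Lambda L)$ linear programs with $n+1$ variables and $O(n+m)$ constraints, so it takes polynomial time. ∎

## C Proof of Proposition 1

While building the list, replace $f$ by $(f-1)/2$. This halves $W$ and makes every $M_{ii}\ge0$.

Let $Y=\sqrt p\,\langle\mu_{P^*},X\rangle$, so that $\mathbb EY^2=1$. By Lemma 1, the numbers $\mathbb E[F_iY]\in[-1,1]$ for $i\in P^*$ exceed those for $i\notin P^*$ by at least $(1-\alpha)^{3/2}\eta/2\ge\eta/6$. Put $u=\eta/36$. Then some threshold $b\in[-1,1]$ separates the two groups with margin $3u$.

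Let $Y'=\mathrm{clip}_{1/u}(Y)$, so that $\mathbb E|Y-Y'|\le u$. Each $F_iY'$ is bounded by $1/u$ and has variance at most one. Train $m=\lceil Cu^{-2}\log n\rceil$ models. By Bernstein's and Markov's inequalities, the following both hold with probability at least $0.98$:

- all $n$ sample means of $F_iY'$ are within $u$ of their expectations;
- the sample mean of $Y'^2$ is at most $100$.

Define
$$\varphi_i=\big(F_i^1/\sqrt m,\dots,F_i^m/\sqrt m,\,1\big),\qquad\omega=\big(Y'^1/\sqrt m,\dots,Y'^m/\sqrt m,\,-b\big),$$
where superscripts index the models. Then $\|\varphi_i\|_2^2\le2$ and $\|\omega\|_2^2\le101$. Moreover, $\langle\omega,\varphi_i\rangle\ge u$ on $P^*$ and $\langle\omega,\varphi_i\rangle\le-u$ elsewhere.

By the perceptron convergence theorem [Nov62], some signed sum $\omega'$ of at most $\max_i\|\varphi_i\|_2^2\,\|\omega\|_2^2/u^2\le202/u^2$ of the vectors $\varphi_j$, with repetitions allowed, satisfies $P^*=\{i:\langle\omega',\varphi_i\rangle>0\}$. The vectors $\varphi_j$ are observed. Enumerate all such sums and keep the resulting sets of size $p$. This gives a list of $n^{O(1/\eta^2)}$ sets containing $P^*$.

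Now use fresh models and the direct estimator of Section B.1, with $O(\eta^{-2}\log n)$ groups and a union bound over the list. ∎

## D Proof of Theorem 2

Set
$$\gamma=100\varepsilon\le\tfrac12,\qquad D=\lfloor n/p\rfloor\ge100,\qquad J=\big\lfloor\min\{p/2,\ \kappa^2/\gamma^2\}\big\rfloor.$$

**The learners.** We arrange examples in disjoint, publicly known blocks. Each training run tosses one $\pm1$ coin per block, independently given $S'$, and every example outputs the coin of its block. Leftover examples output $0$.

All coins are fair except that of one block $A$. Its mean is $\gamma\,\psi(|S'\cap Q|)$, where $Q$ is a hidden set of size $h\le p$ and
$$\psi(k)=\mathrm{clip}_1\left(\frac{k-\alpha h}{3\sqrt{\alpha p}}\right).$$

We will take either $A=Q$ or $A\cap Q=\emptyset$. Then $W_{ij}=w$ for distinct $i\in A$ and $j\in Q$, and all other entries vanish. Here $w=\gamma\,\mathbb E[\psi(k+1)-\psi(k)]$, with $k\sim\mathrm{Bin}(h-2,\alpha)$ in the first case and $k\sim\mathrm{Bin}(h-1,\alpha)$ in the second.

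By Chebyshev's inequality, $k$ is within $2\sqrt{\alpha p}$ of its mean with probability at least $3/4$. Since $\alpha p\ge1$, neither $\psi(k)$ nor $\psi(k+1)$ is clipped on that event. As $\psi$ is nondecreasing,
$$\gamma/4\le w\sqrt{\alpha p}\le\gamma/3.\tag{11}$$

**Information per model.** In each case below, $Q$ is random. Let $\mathbb P$ be the joint law of $Q$ and the algorithm's transcript. Let $\mathbb P_0$ be their law when all coins are fair, so that the output $R$ is independent of $Q$.

A $\pm1$ coin of mean $u$ has KL divergence at most $u^2$ from a fair coin. By the chain rule, $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le m\gamma^2$, however the subsets are chosen.

We will check that success implies the event $E=\{|R\cap Q|>h/2\}$. Then $\mathbb P(E)\ge3/4$, and the data processing inequality gives
$$m\gamma^2\ge\frac34\log\frac1{\mathbb P_0(E)}-\log2.\tag{12}$$

**Case 1: $J<2$.** Here $\min\{p,(1+\kappa/\varepsilon)^2\}=O(1)$. Take $D$ blocks of size $p$, and let $A=Q$ be a uniformly random block. This learner is reciprocal.

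By (2), the maximum strength is $w$, and a set with $|R\cap Q|\le p/2$ has strength at most $w/4$. By (11), success therefore implies $E$. Since $\mathbb P_0(E)\le1/D$, inequality (12) gives $m=\Omega(\varepsilon^{-2}\log D)$.

Even when $Q$ is known, the same KL bound shows that distinguishing this learner from fair coins takes $\Omega(\varepsilon^{-2})$ models. This gives the lower bound for one feature in the table.

**Case 2: $J\ge2$.** Let $b=\lfloor p/(2J)\rfloor$ and $h=Jb\in[p/4,p/2]$. Take a fixed block $A$ of size $p-h$, together with $J$ groups that each consist of $D$ blocks of size $b$. These use at most $p+n/2\le n$ examples. Form $Q$ by choosing one block from each group, uniformly and independently.

We first verify Assumption 1. Let $a=\mu-\nu$, and write $a(B)=\sum_{i\in B}a_i$. Given $S'$, the coins are independent and have variance at least $3/4$. Summing over blocks $B$ and applying Jensen's inequality,
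$$d(\mu,\nu)^2\ge\frac34\sum_B\mathbb E\Big(\sum_{i\in B}a_i\mathbf 1[i\notin S']\Big)^2\ge\frac3{16}\sum_Ba(B)^2.$$
The diagonal of $M$ cancels in the asymmetry, and $A\cup Q$ consists of $J+1$ blocks. So Lemma 1, (11) and Cauchy–Schwarz give
$$\begin{aligned}\sqrt p\,|\mu^\top M\nu-\nu^\top M\mu|&=\sqrt p\,c_\alpha w\,|a(A)\nu(Q)-\nu(A)a(Q)|\\&\le\frac\gamma3\big(|a(A)|+|a(Q)|\big)\\&\le\frac{4\gamma\sqrt{J+1}}{3\sqrt3}\,d(\mu,\nu)\le\gamma\sqrt J\,d(\mu,\nu)\le\kappa\,d(\mu,\nu).\end{aligned}$$

By (2),
$$\bar s(R)=\frac{w\,|R\cap A|\,|R\cap Q|}{p(p-1)}.$$
The maximum is attained at $A\cup Q$ and is at least $3w/16$. A set with $|R\cap Q|\le h/2$ loses at least half of it. By (11), this loss is at least $3w/32>2\varepsilon/\sqrt{\alpha p}$. So success implies $E$.

Under $\mathbb P_0$, condition on $R$. Then $|R\cap Q|/b$ is a sum of $J$ independent $[0,1]$-valued variables, with total mean at most $p/(bD)\le4J/D$. The Chernoff bound gives
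$$\mathbb P_0(E)\le(8e/D)^{J/2}.$$
Since $J\ge2$ and $D\ge100$, inequality (12) yields $m=\Omega(J\varepsilon^{-2}\log D)$. In this case $J=\Omega(\min\{p,(1+\kappa/\varepsilon)^2\})$, which completes the proof. ∎
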